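# LOCATING A CHANGE-POINT OF UNKNOWN ORDER IN A GAUSSIAN BACKGROUND OF UNKNOWN SPECTRUM

Claude

*Autonomous unpublished manuscript*

A single jump in a regression function, or in one of its derivatives, is to be located from equidistant data. The jump occurs at a design point away from the boundary. The rest of the curve and the errors together form a Gaussian sequence, stationary after differencing, whose log spectrum is Lipschitz in log frequency. An estimator is constructed which knows neither the order of the derivative, nor the jump size, nor the spectrum; it uses only bounds on the orders and on the Lipschitz constant. For every sample size and every model of this kind, it is as accurate as an oracle who knows all three, up to a factor $K$ in the error and a term $C(\log K)^{-1/3}$ in probability. Adaptation therefore costs nothing in the rate of convergence. In the same sense, the logarithm of the best possible error is distributed as the maximizer of an explicit time-changed Brownian motion with drift. This law covers regular problems, nonregular problems and those in which no estimator is consistent.

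*AMS subject classifications.* Primary 62G08; secondary 62M15, 62C20.
*Key words and phrases.* Adaptation, bandwidth choice, change of slope, discontinuity, long memory, oracle inequality, zero crossing.

**1. Introduction.** Müller (1992) located a jump in the $\nu$th derivative of a regression function by comparing one-sided kernel smoothers. The user of this method supplies the order $\nu$, a kernel and a bandwidth, and the errors must be independent. Müller left the choice of bandwidth open, observing that small bandwidths produce false change-points while large ones miss small jumps. He also noted that a discontinuity can be hard to tell from a quick fluctuation of the smooth part of the curve. Behind both remarks is one question. How accurately can a change be located in the background which is actually present, and can this accuracy be reached when the background is unknown?

Existing answers are mainly rates of convergence over given classes. For a jump in the curve itself the rate is $n^{-1}$ [Korostelev (1987)]; see Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) for sharp results on step functions. For derivatives the minimax rates are due to Goldenshluger, Tsybakov and Zeevi (2006) and Goldenshluger, Juditsky, Tsybakov and Zeevi (2008a). The latter authors (2008b) adapt to the smoothness of a deterministic nuisance function, with a logarithmic loss in the regular case; the order of the singularity and the noise are known. Long memory was treated by Horváth and Kokoszka (1997), Wang (1999), Ben Hariz, Wylie and Zhang (2007) and, for changes of slope, Wishart (2009). Wu and Zhou (2019) developed multiscale jump detection under nonstationary errors.

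Here the background is random, and the question is answered for each spectrum separately. The observations are

$$\text{(M1)}\qquad y_i=\Delta\, g_\nu(i-\theta)+u_i,\qquad 1\le i\le n,$$

where $g_\nu(j)=\binom{j+\nu}{\nu}$ for $j\ge0$ and $g_\nu(j)=0$ for $j<0$. Thus the $\nu$th difference of the mean jumps by $\Delta\ne0$ at $\theta$. On the time scale $t_i=i/n$, this is the discrete form of a jump of size $\Delta_\nu=n^\nu\Delta$ in the $\nu$th derivative at $\tau=\theta/n$. For a fixed $0<q<1/2$, the change-point belongs to the set $\Theta$ of integers in $[qn,(1-q)n]$.

The sequence $u$ contains both the remaining part of the curve and the errors. For a finitely supported real sequence $c$ put $\hat c(\omega)=\sum_jc_je^{-ij\omega}$. Call $c$ a contrast if it annihilates polynomials of degree less than a given $m\ge0$. Assume that the variables $\sum c_iu_i$, for contrasts $c$, are jointly Gaussian and centered, with

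$$\text{(M2)}\qquad \operatorname{var}\Big(\sum c_iu_i\Big)=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat c(\omega)|^2S(\omega)\,d\omega<\infty .$$

Estimators are functions of the contrasts of $y_1,\dots,y_n$. For $m=0$ the noise is stationary and this is no restriction. For $m\ge1$ it means invariance under polynomial trends of degree less than $m$. The spectrum $S$ is positive and even, and for some integer $\kappa\ge1$,

$$\text{(M3)}\qquad \nu\le\kappa,\quad m\le\kappa,\quad \Big|\log\frac{S(\omega)}{S(\omega')}\Big|\le\kappa\Big|\log\frac{\omega}{\omega'}\Big|\quad\text{for }0<\omega,\omega'\le\pi .$$

Both $\Delta$ and $S$ may depend on $n$ in any way. Condition (M3) admits white noise, invertible ARMA and ARFIMA processes, integrated processes, and independent sums of these with arbitrary weights.

The main result is an oracle inequality under (M1)–(M3) (Corollary 3.1). One estimator, depending only on $\kappa$ and $q$, has up to a constant factor the error distribution of the best estimator for known $\nu$, $\Delta$ and $S$. The inequality follows from matching upper and lower bounds (Theorems 3.1 and 3.2), which also identify that distribution. I am not aware of an earlier result of this kind for an unknown order or an unknown nonparametric spectrum.

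Several ideas are borrowed. The estimator combines kernel differences as in Müller (1992), the zero crossings of Goldenshluger, Tsybakov and Zeevi (2006), and a scale-dependent penalty in the spirit of Dümbgen and Spokoiny (2001). The lower bound follows the likelihood along the true location. This is the change of measure used for branching processes by Lyons, Pemantle and Peres (1995) and for the multiplicative chaos of Kahane (1985) by Shamov (2016) and Berestycki (2017). Threshold effects for randomly placed signals go back at least to Davis and Monroe (1984); compare also Merhav (2010).

The estimator is defined in Section 2 and the main results are stated in Section 3. Rates for a smooth curve observed with long-memory errors are derived in Section 4, and Section 5 contains a discussion. Sections 6 and 7 give the proofs.

**2. Kernel contrasts and the change-point estimator.** Put $N=\lfloor\log n\rfloor$ and $p=\kappa+1$. For integers $L\ge1$ let

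$$\Phi_L(\omega)=\Big(\frac{\sin(L\omega/2)}{L\sin(\omega/2)}\Big)^{8\kappa+10},$$

a nonnegative trigonometric polynomial of degree $(4\kappa+5)(L-1)$.

Given finitely many contrasts $c_l$, define the kernel outputs $U_l(t)=\sum_jc_{l,j}y_{t+j}$. Let $\hat\sigma_l^2$ be the average of $U_l(t)^2$ over the integers $t\in[qn/3,2qn/3]$, a stretch which precedes the change. For positive numbers $d_l$ put

$$T(t)=\frac{\sum_l d_lU_l(t)/\hat\sigma_l^2}{\big(\sum_l d_l^2/\hat\sigma_l^2\big)^{1/2}}. \tag{2.1}$$

Two tests of this form are applied at each $t\in\Theta$. They are indexed by a trial order $\mu\in\{0,\dots,\kappa\}$ and by integers $0\le a<b\le N$. One may think of $e^a$ as a resolution and of $e^b$ as a window. Write

$$z=b-a,\qquad s=\lceil20\log z\rceil .$$

Only pairs with $z\ge z_0$ are used. The constant $z_0=z_0(\kappa,q)$ is so large that $z>s$ and that all observations entering $U_l$ in the tests below lie within $qn/4$ of $t$.

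*The size test.* Divide $[a,b-s]$ into intervals $[x_l,x_l+z^{-2}]$. Let $\Omega_l$ be the set of frequencies with $|\omega|=\pi e^{-x}$ for some $x$ in the $l$th interval. Put $L_l=\lceil e^{x_l+s/2}\rceil$, and let $\psi_l$ be the circular convolution of $1_{\Omega_l}$ with $\Phi_{L_l}/\int\Phi_{L_l}$. In (2.1) take

$$\hat c_l=(1-e^{i\omega})^{\mu+1}|1-e^{i\omega}|^{2p}\psi_l,\qquad d_l=\frac1{2\pi}\int|1-e^{i\omega}|^{2p}\psi_l . \tag{2.2}$$

Let $t'$ be the largest multiple of $\lceil e^{a-s}\rceil$ not exceeding $t$. The point $t$ passes if $T(t')^2\ge2(z+2s)$. For $\mu=0$ the contrasts are antisymmetric, so that each $U_l$ is the difference of a right-sided and a left-sided smoother.

*The crossing test.* This test is used only if $b\le N-2s$. For the integers $l\in[b+s,N-s]$ take

$$\hat c_l=(1-e^{i\omega})^{\mu+2p+2}\,\Phi_{\lceil e^l\rceil},\qquad d_l=e^{-(2p+3)l}. \tag{2.3}$$

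Let $\lambda=\lceil e^b\rceil$, let $t_0$ be the largest multiple of $\lambda$ not exceeding $t$, and put $t_-=t_0-\lambda$, $t_+=t_0+2\lambda$. The point $t$ passes if $T(t_-)$ and $T(t_+)$ have opposite signs and both are at least $z$ in absolute value.

Say that $t$ *passes at* $(a,b)$ if it passes one of the two tests for some $\mu$. Say that $t$ is *confirmed at level* $k\le N$ if there is an $a\in[0,k-z_0]$ such that $t$ passes at $(a,b)$ for every $b=k,\dots,N$. A point confirmed at one level is confirmed at all higher levels.

The estimator $\hat\theta$ is the smallest of the points confirmed at the lowest level at which any point is confirmed. If no point is confirmed, put $\hat\theta=\min\Theta$.

**3. The distribution of the optimal error.** Define the energy of the change at scale $x$ by

$$v(x)=\frac{\Delta^2\,\omega}{\pi\,|1-e^{i\omega}|^{2\nu+2}S(\omega)},\qquad \omega=\pi e^{-x},\quad x\ge0, \tag{3.1}$$

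and $v(x)=0$ for $x<0$. For $x\le N$ let

$$D(x)=\int_0^N\min\{1,e^{2(x-y)}\}\,v(y)\,dy. \tag{3.2}$$

With a standard Brownian motion $B$, put

$$\beta(u)=\frac u2+B(u),\qquad Y(x)=x-\beta(D(x)),\qquad -\infty<x\le N, \tag{3.3}$$

and let $\xi$ be the smallest maximizer of $Y$.

The process $Y$ weighs the number of false locations against the evidence for the true one. There are about $e^x$ locations at distance $e^x$ from $\theta$, and $\beta(D(x))$ represents the part of the log likelihood at $\theta$ which they do not share. Scales finer than $x$ enter (3.2) in full. Coarser scales enter through their Fisher information.

From now on $c$ and $C$, when used as constants, are positive and depend only on $\kappa$ and $q$.

THEOREM 3.1. *Assume* (M1)–(M3). *For all* $\theta\in\Theta$, $x\ge0$ *and* $M\ge1$,

$$P_\theta\big(|\hat\theta-\theta|>e^{x+M}\big)\le P(\xi>x)+CM^{-1/3}. \tag{3.4}$$

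THEOREM 3.2. *Assume* (M1)–(M3). *Let* $\tilde\theta$ *be any estimator, possibly depending on* $\nu$, $\Delta$ *and* $S$. *For all* $x\ge0$ *and* $M\ge1$,

$$\frac1{|\Theta|}\sum_{\theta\in\Theta}P_\theta\big(|\tilde\theta-\theta|\ge e^{x}\big)\ge P(\xi>x+M)-CM^{-1/3}. \tag{3.5}$$

Take $x=\log\delta$ and $M=\frac12\log K$ in (3.5), and apply (3.4) with $x+M$ in place of $x$. This gives the oracle inequality.

COROLLARY 3.1. *Assume* (M1)–(M3). *For all* $\delta\ge1$ *and* $K\ge e^2$,

$$\max_{\theta\in\Theta}P_\theta\big(|\hat\theta-\theta|>K\delta\big)\le\inf_{\tilde\theta}\max_{\theta\in\Theta}P_\theta\big(|\tilde\theta-\theta|\ge\delta\big)+C(\log K)^{-1/3},$$

*where the infimum includes estimators which know* $\nu$, $\Delta$ *and* $S$.

Consider any sequence of models with fixed $\kappa$ and $q$, and any $\delta_n\ge1$. If an oracle achieves $\tilde\theta-\theta=O_p(\delta_n)$ uniformly in $\theta$, then so does $\hat\theta$, and this happens if and only if $e^{\xi}=O_p(\delta_n)$. Likewise, $\tau$ can be estimated consistently, uniformly in $\theta$, if and only if $N-\xi\to\infty$ in probability. In that case $\hat\theta/n$ is consistent.

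**4. Rates of convergence for a smooth curve with dependent errors.** Two rules locate $\xi$ in most examples. Let $\epsilon>0$ be fixed, and let $O(1)$ be uniform in $x$ and $n$.

(R1) If $x_n\le N$, $D(x_n)=O(1)$ and $D(x)\ge(2+\epsilon)(x-x_n)-O(1)$ on $[x_n,N]$, then $\xi=x_n+O_p(1)$.

(R2) If $D(N)-D(x)\le(2-\epsilon)(N-x)+O(1)$ for $x\le N$, then $\xi=N-O_p(1)$.

Both follow from $\sup_u\{|B(u)|-\epsilon'u\}<\infty$ for every $\epsilon'>0$. For (R2) this is applied to $B$ run backward from $D(N)$.

Now let $u$ be the sum of a Gaussian curve of smoothness $H>0$, sampled at the points $i/n$, and errors with memory parameter $0\le d<1/2$. Specifically, take $m>H$ and

$$S(\omega)=\rho^2n^{-2H}|1-e^{i\omega}|^{-2H-1}+\sigma^2|1-e^{i\omega}|^{-2d}. \tag{4.1}$$

The case $d=0$ is a random version of Müller's model. Put $b_n=n^{-(1-2d)/(2H+1-2d)}$.

COROLLARY 4.1. *Assume* (M1), (M2) *and* (4.1), *with* $\rho,\sigma>0$ *and* $\Delta_\nu=n^\nu\Delta\ne0$ *fixed, and with* $\kappa\ge\max\{\nu,m,2H+1\}$. *Let* $\hat\tau=\hat\theta/n$.

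(a) *If* $\nu=0$, *then* $\hat\tau-\tau=O_p(n^{-1})$.

(b) *If* $1\le\nu<H$, *then* $\hat\tau-\tau=O_p(b_n^{H-\nu+1})$.

(c) *If* $\nu=H$ *and* $|\Delta_\nu|>\rho\sqrt{2\pi}$, *then* $\hat\tau-\tau=O_p(b_n)$.

(d) *If* $\nu>H$, *or if* $\nu=H$ *and* $|\Delta_\nu|<\rho\sqrt{2\pi}$, *no estimator of* $\tau$ *is uniformly consistent.*

*The rates in* (b) *and* (c) *cannot be improved uniformly in* $\theta$, *even if all parameters other than* $\theta$ *are known.*

PROOF. Let $x_0=\log(nb_n)$. By (3.1), $v(x)\asymp n^{-2\nu}e^{(2\nu+1-2d)x}$ on $[0,x_0]$ and $v(x)\asymp(e^x/n)^{2\nu-2H}$ on $[x_0,N]$.

In case (a), (R1) holds with $x_n=0$. In case (b), $2\nu+1-2d>2$, so that $D(x)\asymp e^{2(x-x_0)}b_n^{2\nu-2H}$ for $x\le x_0$. Hence (R1) holds with $e^{x_n}=nb_n^{H-\nu+1}$.

If $\nu=H$, then $v(x)$ approaches $\Delta_\nu^2/(\pi\rho^2)$ exponentially fast in $x-x_0$. Therefore $D(x)=\Delta_\nu^2(\pi\rho^2)^{-1}(x-x_0)_++O(1)$, and (R1) with $x_n=x_0$, or (R2), applies. If $\nu>H$, then $D(N)=O(1)$ and (R2) applies. Theorems 3.1 and 3.2 complete the proof. □

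For $d=0$, the exponent in (b) is the one found by Goldenshluger, Tsybakov and Zeevi (2006) for deterministic nuisance functions of smoothness $H$. Here it is attained without a logarithmic factor, and without knowledge of $\nu$, $H$, $d$, $\rho$, $\sigma$ or $\Delta_\nu$.

At the boundary between (c) and (d), $Y$ has no drift on $[x_0,N]$, up to bounded terms. The fluctuations of $\xi$ are then of order $\log n$, and no deterministic rate describes the error. This is why Section 3 is stated in terms of distributions.

**5. Discussion.** The loss-free adaptation comes from stationarity. A deterministic curve may be smooth everywhere except near the change, and a bandwidth selector has to guard against this. A stationary background shows its roughness at every scale in the rest of the record, where the weights in (2.1) are estimated.

Small deterministic trends can be added. Let $\|f\|$ be the supremum of $\sum c_if(i/n)$ over the contrasts supported in $\{1,\dots,n\}$ whose variance (M2) is at most one. By the Cauchy–Schwarz inequality, adding $f$ to (M1) changes a probability $\alpha$ to at most $\alpha^{1/2}\exp(\|f\|^2/2)$. All rates for $\hat\theta$ therefore persist when $\|f\|$ stays bounded.

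The results concern one change in one derivative, under Gaussian noise. Spectra with zeros or poles away from the origin are excluded. The constants in Section 2 were chosen to keep the proofs short and are far too large for practical sample sizes. No claim is made that the factor $K$ can be taken close to one.

**6. Auxiliary results and proof of Theorem 3.1.** Both theorems are trivial for bounded $M$, so $M$ is assumed large. By symmetry assume $\Delta>0$. From (M3),

$$|\log v(x)-\log v(y)|\le\kappa_1|x-y|,\qquad x,y\ge0,\quad\kappa_1=3\kappa+3. \tag{6.1}$$

For $x\le N$ put

$$V(x)=\int_{-\infty}^xv,\qquad J(x)=\int_x^Ne^{2(x-y)}v(y)\,dy.$$

Then $D=V+J$, $D'=2J$, and

$$D(y-u)\le V(y)+e^{-2u}J(y),\qquad u\ge0. \tag{6.2}$$

Let $\mathcal H$ be the real Hilbert space of functions $\phi\in L^2((-\pi,\pi),d\omega/2\pi)$ with $\phi(-\omega)=\overline{\phi(\omega)}$. By (M2) one may write $\sum c_iu_i=W(\hat c\sqrt S)$, where $W$ is an isonormal Gaussian process on $\mathcal H$. Let $\Pi_x$ denote multiplication by the indicator of $|\omega|\le\pi e^{-x}$, so that $\Pi_x=I$ for $x\le0$. Put

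$$h_t(\omega)=\Delta e^{-i\omega t}(1-e^{-i\omega})^{-\nu-1}S(\omega)^{-1/2}.$$

Then $\|(I-\Pi_x)h_t\|^2=V(x)$. In this section $B$ is realized by $B(V(x))=W((I-\Pi_x)h_\theta)$ for $0\le x\le N$, and is continued independently beyond $V(N)$.

Call a random variable $\zeta$ *light* if $P(\zeta>u)\le Ce^{-cu}$ for $u\ge0$. A sum of boundedly many light variables is light. The maximum of a Brownian motion with drift $-1/2$ is exponentially distributed. Hence, for every fixed $u_0\ge0$,

$$\sup_{u\ge(u_0-C)_+}\{\beta(u_0)-\beta(u)\}\quad\text{and}\quad\sup_{0\le u\le u_0+C}\{\beta(u)-\beta(u_0)\}\quad\text{are light.} \tag{6.3}$$

For an interval $I=[x_1,x_2]\subset(-\infty,N]$ write $|I|_*=x_2-x_1+D(x_2)-D(x_1)$.

LEMMA 6.1. *If* $|I|_*\ge R\ge1$, *then*

$$P\Big(\Big|\max_{x\le x_1}Y(x)-\max_{x_2\le x\le N}Y(x)\Big|\le R^{1/6}\Big)\le CR^{-1/3}.$$

PROOF. Call the event a tie. Suppose first that $D(x_2)-D(x_1)\ge R/2$. The difference of the two maxima is then the sum of $Y(x_1)-Y(x_2)$ and an independent variable. Its density is at most $CR^{-1/2}$, which gives the bound.

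Otherwise $x_2-x_1>R/2$. Let $x_*=\inf\{y:D(x_2)-D(y)\le R/2\}$. Outside an event of probability $C/R$, the increments of $B$ between $D(y)$ and $D(x_2)$ are at most $R/8$ in absolute value for all $y\in(x_*,x_1]$. Then $Y(x_2)-Y(y)\ge R/8$ for these $y$. For large $R$, a tie therefore requires $x_*>-\infty$ and a tie for the interval $[x_*,x_2]$. The first case applies to that interval. □

If $\hat c$ has a zero of order at least $\nu+1$ at the origin, summation by parts gives

$$\sum_jc_jg_\nu(t+j-\theta)=\frac1{2\pi}\int\hat c(\omega)(1-e^{i\omega})^{-\nu-1}e^{i\omega(\theta-t)}\,d\omega. \tag{6.4}$$

This holds for (2.2) and (2.3). For either family let

$$\sigma_l=\|\hat c_l\sqrt S\|,\qquad \phi_l=\hat c_l\sqrt S/\sigma_l,\qquad w_l=\frac{d_l/\sigma_l}{(\sum_kd_k^2/\sigma_k^2)^{1/2}}.$$

The noise in $U_l(t)/\sigma_l$ is the standard normal variable $G_l(t)=W(e^{-i\omega t}\phi_l)$. The sequence $G_l$ is stationary, and the sum of its squared autocorrelations is $(2\pi)^{-1}\int|\phi_l|^4\le\sup|\phi_l|^2$. Since the stretch defining $\hat\sigma_l^2$ contains no signal,

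$$E\hat\sigma_l^2=\sigma_l^2,\qquad\operatorname{var}(\hat\sigma_l^2/\sigma_l^2)\le Cn^{-1}\sup|\phi_l|^2. \tag{6.5}$$

In the next two lemmas $a$ and $b$ are fixed and $z$ is large. A point $t\in\Theta$ is called *false* if $e^{b+1}<|t-\theta|\le e^{b+2}$.

LEMMA 6.2. *Outside an event of probability* $Cz^{-5}$:

(i) *no false point passes the size test, for any* $\mu$;

(ii) *if* $\Lambda=\beta(V(b-s))-\beta(V(a))\ge z+3s$, *then* $\theta$ *passes the size test with* $\mu=\nu$.

PROOF. *Approximation of the kernels.* Put $\omega_l=\pi e^{-x_l}$ and $A=(1-e^{i\omega})^{\mu+1}|1-e^{i\omega}|^{2p}$. Let $r_l(\omega)=1+L_l\operatorname{dist}(\omega,\partial\Omega_l)$. The tail of $\Phi_{L_l}$ gives

$$|\psi_l-1_{\Omega_l}|\le Cr_l^{-8\kappa-9}.$$

Let $f$ be any of $|A|^2S$, $|1-e^{i\omega}|^{2p}$ and $|1-e^{i\omega}|^{2p+2}$. By (M3), $f\le Cf(\omega_l)r_l^{7\kappa+6}$. Hence

$$\int f\,|\psi_l-1_{\Omega_l}|\le Cf(\omega_l)/L_l\le Cz^2e^{-s/2}\int_{\Omega_l}f\le Cz^{-8}\int_{\Omega_l}f. \tag{6.6}$$

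Let $\phi_l^0$ be $A\sqrt S\,1_{\Omega_l}$ normalized to unit length. These vectors are orthonormal, and (6.6) gives $\|\phi_l-\phi_l^0\|\le Cz^{-4}$. There are at most $z^3$ bands, so $\sum w_l\le z^{3/2}$. Thus $\phi=\sum w_l\phi_l$ satisfies

$$\Big\|\phi-\sum w_l\phi_l^0\Big\|\le Cz^{-2},\qquad\|\phi\|\le1+Cz^{-2}. \tag{6.7}$$

*Estimated weights.* The same bounds give $\sup|\phi_l|^2\le Cz^2/\omega_l\le Cz^2ne^{-s}$. By (6.5) and Chebyshev's inequality, all ratios $\hat\sigma_l^2/\sigma_l^2$ are within $z^{-5}$ of one, except with probability $Cz^{-5}$.

There are at most $Ce^{z+s}$ grid points $t'$ within $e^{b+3}$ of $\theta$. Except with probability $Cz^3e^{z+s-z^2/2}$, we have $|G_l(t')|\le z$ for all of them and all $l$. On these two events,

$$T(t')=\sum_lw_l\big(1+O(z^{-5})\big)U_l(t')/\sigma_l,$$

and the noise in $T(t')$ differs from $W(e^{-i\omega t'}\phi)$ by at most $Cz^{-5/2}$.

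*Proof of* (i). The kernels have support of radius at most $Ce^{b-s/2}$, and $|t-t'|\le e^{a-s}$. If $t$ is false, the mean is a polynomial of degree at most $\nu$ on their windows, and is annihilated. By (6.7), the probability that $|W(e^{-i\omega t'}\phi)|\ge\{2(z+2s)\}^{1/2}-Cz^{-5/2}$ is at most $Ce^{-z-2s}$. Summation over the grid points gives $Ce^{-s}\le Cz^{-20}$.

*Proof of* (ii). Let $\mu=\nu$, $t=\theta$, $X=V(b-s)-V(a)$ and $k=(\Pi_a-\Pi_{b-s})h_\theta$. Then $\|k\|^2=X$ and $\Lambda=X/2+G\sqrt X$, where $G=W(k)/\sqrt X$.

On $\Omega_l$ the ratio $A\sqrt S/h_0$ is positive, and constant up to a factor $1+O(z^{-2})$. Together with (6.6) this gives

$$\Delta d_l/\sigma_l=(1+O(z^{-2}))\|h_01_{\Omega_l}\|,\qquad \phi_l^0=(1+O(z^{-2}))\frac{h_01_{\Omega_l}}{\|h_01_{\Omega_l}\|}.$$

Since $|\omega(t'-\theta)|\le\pi e^{-s}$ on all bands, (6.7) yields $\|e^{-i\omega t'}\phi-k/\sqrt X\|\le Cz^{-2}$. So the noise in $T(t')$ is within $Csz^{-2}$ of $G$, except with probability $2e^{-s^2/2}$.

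By (6.4), (6.6) and $1-\cos u\le u^2/2$, the mean of $U_l(t')$ is $\Delta d_l(1+O(e^{-2s}))$. The signal in $T(t')$ is therefore $\sqrt X(1+O(z^{-2}))$.

Suppose $\Lambda\ge z+3s$. Then $\sqrt X+G\ge\sqrt X/2$ and $(\sqrt X+G)^2\ge2\Lambda$. Consequently

$$T(t')\ge(1-Cz^{-2})\{2(z+3s)\}^{1/2}-Csz^{-2}\ge\{2(z+2s)\}^{1/2}.\qquad\square$$

LEMMA 6.3. *Let* $b\le N-2s$. *Outside an event of probability* $Cz^{-5}$:

(i) *no false point passes the crossing test, for any* $\mu$;

(ii) *if* $J_{a,b}=\sum_{l=b+s}^{N-s}e^{2(b-l)}v(l)\ge z^3$, *then* $\theta$ *passes the crossing test with* $\mu=\nu$.

PROOF. *The noise.* With $r=\mu+2p+2$, (M3) gives

$$\sigma_l^2\asymp e^{-(2r+1)l}S(e^{-l}),\qquad|\phi_l(\omega)|\le Ce^{l/2}\min\{e^l|\omega|,(e^l|\omega|)^{-2}\}.$$

It follows that $\int|\phi_l\phi_{l'}|\le Ce^{-|l-l'|}$. Hence $\sum w_lG_l(t)$ has variance at most $C$.

By (6.5), $|\hat\sigma_l^2/\sigma_l^2-1|\le e^{-(N-l)/4}$ for all $l\le N-s$, except with probability $Ce^{-s/2}\le Cz^{-10}$. Only boundedly many multiples $t$ of $\lambda$ lie within $10e^b$ of $\theta$. Except with probability $Ce^{-cz^2}$, all of them satisfy

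$$\Big|\sum w_lG_l(t)\Big|\le z/4,\qquad|G_l(t)|\le z+N-l\quad\text{for all }l.$$

On these events the noise in $T(t)$ is at most

$$2\Big\{z/4+C\sum_{l\le N-s}e^{-(N-l)/4}(z+N-l)\Big\}<z.$$

*The signal.* Put $j=r-\nu-1\ge1$ and $e_t=\theta-t+j/2$. By (6.4), the mean of $U_l(t)$ is

$$\pm\frac\Delta\pi\int_0^\pi\{2\sin(\omega/2)\}^j\,\Phi_{\lceil e^l\rceil}(\omega)\,\operatorname{cs}(\omega e_t)\,d\omega,$$

where $\operatorname{cs}=\cos$ for even $j$ and $\operatorname{cs}=\sin$ for odd $j$. The sign depends only on $j$. For $0\le i\le3$,

$$\int_0^\pi\{2\sin(\omega/2)\}^j\,\Phi_{\lceil e^l\rceil}(\omega)\,\omega^i\,d\omega\asymp e^{-(j+i+1)l}.$$

Let $|e_t|\le10e^b$, so that $|e_t|\le10e^{l-s}$. Taylor's formula shows that the cosine integral is positive. It also shows that the sine integral has the sign of $e_t$ and is of order $|e_t|e^{-(j+2)l}$.

For a false point, $e_{t_-}$ and $e_{t_+}$ have the same sign and are at most $10e^b$ in absolute value. All weights in (2.1) are positive, so the signals in $T(t_-)$ and $T(t_+)$ have the same sign, whatever the parity of $j$. As the noise is smaller than $z$, the point does not pass.

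Now let $t=\theta$ and $\mu=\nu$, so that $j=2p+1$ is odd. The numbers $e_{t_\pm}$ have opposite signs and are of order $e^b$. Moreover $\Delta d_l/\sigma_l\asymp e^{-l}v(l)^{1/2}$. The signals in $T(t_\pm)$ thus have opposite signs and size at least $cJ_{a,b}^{1/2}\ge cz^{3/2}>2z$. □

PROOF OF THEOREM 3.1. It suffices to take integers $x$ and $M$, and to prove (3.4) with $e^{x+2M+1}$ in place of $e^{x+M}$. Put $k=x+M$. One may assume $k\le N$, since the error never exceeds $n$.

Consider the pairs with $a\le k\le b$ and $z\ge M$. There are at most $z+1$ of them for each $z$. The conclusions of Lemmas 6.2 and 6.3 therefore hold for all of them, except with probability $CM^{-3}$.

A point $t$ with $|t-\theta|>e^{k+M+1}$ is false for some $b\in[k+M,N]$. It fails at $(a,b)$ for every $a\le k$, and so is not confirmed at level $k$. It remains to show that $\theta$ is confirmed at level $k$ on $\{\xi\le x\}$, except with probability $CM^{-1/3}$.

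Fix $0\le a\le x$ and $b\ge k$. There are three cases, which are not random.

*Case 1:* $b\le N-2s$ and $J_{a,b}\ge z^3$. Then $\theta$ passes by Lemma 6.3.

*Case 2:* $v(b-s)\ge z^3$. Then $X=V(b-s)-V(a)\ge cz^3$ by (6.1). The variable $\Lambda$ is normal with mean $X/2$ and variance $X$, so $\Lambda\ge z+3s$ except with probability $e^{-cz^3}$. Thus $\theta$ passes by Lemma 6.2.

*Case 3:* neither of these holds. By (6.1), $v\le z^C$ on $[b-s,b+2s]$. If $b\le N-2s$, the contribution of $[b+s,N]$ to $J(b-s)$ is at most $Ce^{\kappa_1s}J_{a,b}$. In either event $J(b-s)\le z^C$. By (6.2), a point $y=b-s-C\log z$ satisfies $D(y)\le V(b-s)+1$. By (6.3), except with probability $Cz^{-5}$,

$$\beta(V(b-s))\ge\beta(D(y))-C\log z,\qquad\beta(V(a))\le\inf_{u\ge V(a)}\beta(u)+C\log z. \tag{6.8}$$

The exceptional probabilities in Cases 2 and 3 sum to at most $CM^{-3}$ over all pairs.

Next apply Lemma 6.1, with $R=2^r$, to those intervals $[x+i2^r,x+(i+1)2^r]\subset(-\infty,N]$ for which $i$ and $r$ are integers, $|i|\le9$ and $2^r\ge M/8$. Except with probability $CM^{-1/3}$, none of them has a tie.

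Suppose that $\xi\le x$, and choose $a=\max(\lfloor\xi\rfloor,0)$. Let $b\ge k$ be such that Case 3 holds. The interval $[a+1,y]$ lies within distance $z$ of $x$ and has length at least $z/2$. It contains one of the intervals above with $z/8<2^r\le z/4$. Since $\xi<a+1$ is the global maximizer,

$$Y(\xi)-Y(y)\ge(z/8)^{1/6}.$$

Also $D(\xi)\ge V(a)$. Hence (6.8) gives

$$\begin{aligned}\Lambda&\ge\beta(D(y))-\beta(D(\xi))-C\log z\\&=Y(\xi)-Y(y)+y-\xi-C\log z\\&\ge z+(z/8)^{1/6}-C\log z\ \ge\ z+3s.\end{aligned}$$

By Lemma 6.2, $\theta$ passes at $(a,b)$ in this case as well. So $\theta$ is confirmed at level $k$, and then so is $\hat\theta$. This proves $|\hat\theta-\theta|\le e^{k+M+1}$. □

**7. Auxiliary results and proof of Theorem 3.2.** One may assume $N>x+M$, since otherwise the bound is trivial. Give $\theta$ the uniform distribution on $\Theta$. The first step is to pass to a more informative experiment in which the scales are independent.

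Put $r=\kappa_1+2$ and

$$\eta(\omega)=e^{-i\omega n}\Big(\frac1n\sum_{j=1}^ne^{-i\omega j}\Big)^{r},\qquad\chi_t=(1-e^{i\omega t}\eta)^r,\qquad k_t=h_t\chi_t.$$

For real $t\in[0,n]$,

$$\begin{gathered}|\chi_t-1|\le C(n|\omega|)^{-r},\qquad|\chi_t|\le C\min\{1,(n|\omega|)^r\},\\|\partial_t(e^{-i\omega t}\chi_t)|\le C|\omega|\min\{1,(n|\omega|)^{r-1}\}.\end{gathered} \tag{7.1}$$

In particular $k_t\in\mathcal H$, by (6.1).

LEMMA 7.1. *The contrasts of the data have the joint law of* $\mathcal Z(\hat c\sqrt S)$, *where* $\mathcal Z(\phi)=\langle k_\theta,\phi\rangle+W(\phi)$.

PROOF. For $t\in\Theta$, the binomial formula shows that $e^{-i\omega t}\chi_t=e^{-i\omega t}-\sum_{j>n}\alpha_je^{-i\omega j}$, a finite sum with real coefficients. The sequence

$$\Delta\Big\{g_\nu(\cdot-t)-\sum_j\alpha_jg_\nu(\cdot-j)\Big\}$$

agrees with $\Delta g_\nu(\cdot-t)$ on $\{1,\dots,n\}$. Since $\chi_t$ has a zero of order at least $r\ge\nu+1$ at the origin, this sequence has finite support, and its Fourier transform is $k_t\sqrt S$. Parseval's identity gives the result. □

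It therefore suffices to consider estimators based on $\mathcal Z$. For $y\le N$ put

$$F(y)=v(N)e^{2(y-N)},\qquad E(y)=1+J(y-1),\qquad V_\theta(y)=\|(I-\Pi_y)k_\theta\|^2.$$

By (6.1) and $J'=2J-v$, the function $\log J$ is Lipschitz with constant $C$ on $(-\infty,N-\frac12]$. Consequently $\log E$ is Lipschitz with constant $C$, and

$$v(y)+J(y)+F(y)\le CE(y). \tag{7.2}$$

Since $D'=2J$, it also follows that

$$E(y)\le C|I|_*\quad\text{if }y\in I\subset(-\infty,N]\text{ and }I\text{ has length at least }1. \tag{7.3}$$

LEMMA 7.2. *Let* $t,\theta\in\Theta$ *and* $y\le N$.

(i) $|V_\theta(y)-V(y)|\le CF(y)$.

(ii) $\|\Pi_y(k_t-k_\theta)\|^2\le C(t-\theta)^2e^{-2y}E(y)$.

(iii) *If* $|t-\theta|\ge e^i$, $y\le i$ *and* $v(u)\le e^{(i-u)/2}$ *for all* $u<y$, *then*

$$\langle(I-\Pi_y)k_t,(I-\Pi_y)k_\theta\rangle\le C+CF(y).$$

PROOF. By (6.1), $\int_{-\infty}^yv(u)e^{-r(N-u)}du\le CF(y)$. With (7.1) this proves (i). It also shows that replacing $k$ by $h$ in (iii) costs at most $CF(y)$.

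Again by (7.1), $\|\Pi_y\partial_tk_t\|^2\le Ce^{-2y}\{J(y)+F(y)\}$. Together with (7.2) this proves (ii).

In (iii) assume $y>0$, since otherwise the inner product vanishes. The inner product for $h$ equals $\int_{\pi e^{-y}}^\pi f(\omega)\cos(\omega(t-\theta))\,d\omega$, where $f(\pi e^{-u})=e^uv(u)/\pi$. By (6.1), $|f'|\le Cf/\omega$. Integration by parts bounds the integral by

$$Ce^{-i}\Big\{\sup_{u<y}e^uv(u)+\int_0^ye^uv(u)\,du\Big\}\le C.\qquad\square$$

The log likelihood ratio against $W$, based on the scales coarser than $y$, is

$$\ell_y(t)=\mathcal Z(\Pi_yk_t)-\tfrac12\|\Pi_yk_t\|^2.$$

Given $\theta$, realize $B$ in this section by $B(V_\theta(y))=W((I-\Pi_y)k_\theta)$, continued independently beyond $V_\theta(N)$. Then

$$\ell_y(\theta)-\ell_0(\theta)=-\beta(V_\theta(y)), \tag{7.4}$$

and $Y$ has the law (3.3) for every $\theta$. For $A\subset\Theta$ put

$$\mathcal L(A)=\sum_{t\in A}\exp\{\ell_0(t)-\ell_0(\theta)\}.$$

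The posterior probability of $A$ is $\mathcal L(A)/\mathcal L(\Theta)$. The next two lemmas bound the denominator and the numerator. Lightness refers to the joint law of $\theta$ and the noise.

LEMMA 7.3. *For each integer* $0\le j\le N$ *there is a light variable* $\zeta_j$ *such that*

$$\mathcal L(\Theta)\ge E(j)^{-C}\exp\{Y(u)-\zeta_j\}\qquad\text{for all }u\in[j,j+1),\ u\le N.$$

PROOF. Let $y=j-\frac12\log E(j)$, and write $Q_y=|\Theta|^{-1}\sum_te^{\ell_y(t)}$. The density of $\mathcal Z$ with respect to the law of $W$ is $Q_0$, and $Q_y$ has mean one under the law of $W$. Therefore

$$P(Q_0\le e^{-w}Q_y)\le e^{-w}\qquad\text{for }w\ge0,$$

that is, $\log(Q_y/Q_0)$ is light.

Let $A$ consist of the points of $\Theta$ within $e^yE(y)^{-1/2}$ of $\theta$. Since $\log E$ is Lipschitz,

$$|A|\ge ce^yE(y)^{-1/2}\ge ce^jE(j)^{-C}.$$

Given $\theta$, the average of $\ell_y(t)-\ell_y(\theta)$ over $A$ is normal, with bounded mean and variance by Lemma 7.2(ii). Jensen's inequality and (7.4) now give

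$$\mathcal L(\Theta)\ge E(j)^{-C}\exp\{j-\beta(V_\theta(y))-\zeta\},$$

with $\zeta$ light.

Finally, $F(y)=F(j)/E(j)\le C$, so $V_\theta(y)\le D(j)+C$ by Lemma 7.2(i). Apply (6.3) twice with $u_0=D(j)$. It shows that $\beta(V_\theta(y))$ exceeds $\inf_{w\ge D(j)}\beta(w)$ by at most a light variable. This infimum is at most $\beta(D(u))$, and $j\ge u-1$. □

Let $A_0=\{t\in\Theta:|t-\theta|<e\}$ and $A_i=\{t\in\Theta:e^i\le|t-\theta|<e^{i+1}\}$ for $i\ge1$.

LEMMA 7.4. *For each integer* $0\le i\le N$ *there are nonrandom points* $y_i\le a_i\le i$ *and a light variable* $\zeta_i'$ *such that*

$$\mathcal L(A_i)\le\{E(a_i)+E(i)\}^3\exp\{Y(y_i)+\zeta_i'\}.$$

PROOF. Let $a_i$ be the largest $a\le i$ such that $F(a)\le1$ and $v(u)\le e^{(i-u)/2}$ for all $u<a$. Then $a_i=i$, or $F(a_i)=1$, or $v(a_i)\ge e^{(i-a_i)/2}$. In each case (7.2) gives

$$e^{i-a_i}\le C\{E(a_i)+E(i)\}^2. \tag{7.5}$$

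A direct Gaussian calculation shows that

$$E_\theta\exp\{\ell_0(t)-\ell_{a_i}(\theta)\}=\exp\langle(I-\Pi_{a_i})k_t,(I-\Pi_{a_i})k_\theta\rangle.$$

For $t\in A_i$ the right side is at most $C$. For $i\ge1$ this is Lemma 7.2(iii), and for $i=0$ it holds because $a_0\le0$. Since $|A_i|\le Ce^i$, Markov's inequality and (7.4) yield

$$\mathcal L(A_i)\le\exp\{i-\beta(V_\theta(a_i))+\zeta\},$$

with $\zeta$ light.

Put $y_i=a_i-\frac12\log E(a_i)$. By (6.2), (7.2) and Lemma 7.2(i), $D(y_i)\le V_\theta(a_i)+C$. By (6.3), the variable $\beta(D(y_i))-\beta(V_\theta(a_i))$ is light. The result now follows from (7.5) and the definition of $Y$. □

PROOF OF THEOREM 3.2. Put $k=\lceil x\rceil$. Except with probability $C/M$, all the variables of Lemmas 7.3 and 7.4 satisfy

$$\zeta_j\le C\log(M+|j-k|),\qquad\zeta_i'\le C\log(M+|i-k|). \tag{7.6}$$

Apply Lemma 6.1, with $R=2^w$, to the intervals $I\subset(-\infty,N]$ which have $k$ as an endpoint and satisfy $|I|_*=2^w\ge(M-1)/4$ for an integer $w$. There are at most two for each $w$. Except with probability $CM^{-1/3}$, none of them has a tie.

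Suppose that these events occur and that $\xi>x+M$. For $0\le i\le k$ let $R_i=|[y_i,\xi]|_*$. Then

$$R_i\ge(\xi-k)+(k-i)\ge M-1+k-i.$$

The point $k$ divides $[y_i,\xi]$ into two parts, one of which has $|\cdot|_*\ge R_i/2$. That part contains one of the intervals above with $2^w>R_i/4$. Hence

$$Y(\xi)-Y(y_i)\ge(R_i/4)^{1/6}.$$

Let $j=\lfloor\xi\rfloor$. The points $a_i$, $i$ and $j$ all lie in $[y_i,\xi]$. By (7.3), the values of $E$ at these points are at most $CR_i$. By (7.6), $\zeta_j+\zeta_i'\le C\log R_i$. Lemma 7.3, with $u=\xi$, and Lemma 7.4 therefore give

$$\frac{\mathcal L(A_0\cup\dots\cup A_k)}{\mathcal L(\Theta)}\le\sum_{i=0}^kCR_i^C\exp\{-(R_i/4)^{1/6}\}\le\frac1M.$$

The union contains every $t\in\Theta$ with $|t-\theta|<2e^x$. Call $t$ *poor* if the set $\{t'\in\Theta:|t'-t|<2e^x\}$ has posterior probability at most $1/M$. It has been shown that

$$P(\theta\text{ is poor})\ge P(\xi>x+M)-CM^{-1/3}.$$

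Now condition on the observations, and consider the poor points at distance less than $e^x$ from $\tilde\theta$. If there are any, they all lie at distance less than $2e^x$ from one of them. Their total posterior probability is thus at most $1/M$. Consequently

$$P(|\tilde\theta-\theta|\ge e^x)\ge P(\theta\text{ is poor})-1/M,$$

which proves (3.5). □
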